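# SECOND ORDER CONDITIONS AND SHARP EXPONENTS FOR HÖLDER METRIC SUBREGULARITY OF SMOOTH CONSTRAINT SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gfrerer's "no gap" second order conditions for a smooth system $g(x)\in C$, with $C$ a closed convex subset of a Banach space, yield an error bound only if the linearized system is metrically subregular. We extend the sufficient and the necessary conditions to Hölder metric subregularity of every order $\alpha\in(\frac12,1]$. If the strict second order condition holds and $C$ deviates at most quadratically from its tangent cone, then the system is subregular of order $(1+\gamma)/2$ if and only if its linearization is subregular of order $\gamma\in(0,1]$. At the vertex of a cone in finite dimensions, the strict condition alone allows us to compute the optimal error bound function up to constant factors. For $C^2$ matrix inequalities it gives the order $\frac12+2^{-\nu-1}$, where $\nu$ is the singularity degree of the linearization. This order cannot be improved in general.

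**Key words.** Hölder metric subregularity, error bounds, second order conditions, matrix inequalities

**AMS subject classifications.** 90C31, 49J53, 90C22

## 1. Introduction

Given $\alpha\in(0,1]$, a multifunction $G:X\rightrightarrows Y$ between Banach spaces is *metrically subregular of order $\alpha$* at a point $(\bar x,\bar y)$ of its graph if, for some $\kappa>0$,
$$\mathrm d(x,G^{-1}(\bar y))\le\kappa\,\mathrm d(\bar y,G(x))^\alpha\quad\text{for all $x$ near }\bar x.\tag{1.1}$$
Order 1 is ordinary metric subregularity. Our multifunctions come from constraint systems
$$0\in G(x):=g(x)-C\tag{1.2}$$
with a smooth mapping $g$ and a closed convex set $C$. The linearization of (1.2) at a solution $\bar x$ is $\overline{CG}(u):=Dg(\bar x)u-T_C(g(\bar x))$.

Gfrerer [5, Thm. 3.4] (see also [6]) proved that $G$ is metrically subregular if $\overline{CG}$ is metrically subregular and a strict second order inequality holds. He also showed, under some additional assumptions, that subregularity of $\overline{CG}$ and the non-strict inequality are necessary. Second order conditions have since been given for unions of polyhedra [7] and for general multifunctions [15]. Weaker sufficient conditions based on directional quasi-normality or on higher derivatives appear in [1], [2], and necessary conditions involving second order tangent sets in [9], [14].

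All these results concern order 1. This order passes from $G$ to $\overline{CG}$, so none of the sufficient conditions can hold when $\overline{CG}$ fails to be subregular. For curved sets this is a serious restriction. A linear matrix inequality of singularity degree $\nu$ may have only the order $2^{-\nu}$ [16], and a linear system over the exponential cone may have no positive order [13]. The difficulty already occurs at the origin for
$$\begin{pmatrix}x_1&x_2\\x_2&x_1^2\end{pmatrix}\succeq0.\tag{1.3}$$

For degenerate systems, assumptions of 2-regularity type give estimates in which the residual is divided by $\|x-\bar x\|$; see [8], [10]. These correspond to order $\frac12$. There are also criteria for arbitrary orders in terms of coderivatives or slopes at nearby points [8], [11], [12]. To our knowledge, the order that Gfrerer's inequality yields when $\overline{CG}$ is not subregular has not been determined.

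Theorem 3.4 below extends both parts of [5, Thm. 3.4] to all orders $\alpha\in(\frac12,1]$, under the same standing assumptions. Suppose that the strict inequality holds and that $C$ deviates at most quadratically from its tangent cone. Then, for $\gamma\in(0,1]$,
$$G\text{ has order }\tfrac{1+\gamma}2\iff\overline{CG}\text{ has order }\gamma.$$
In particular, if the best order of the linearization is below 1, the nonlinear system has a strictly better order. For (1.3) the best orders are $\frac12$ for the linearization and $\frac34$ for the system itself.

For cones, Theorem 3.6 gives a version of this law that is not restricted to powers. In §4 we treat matrix inequalities and identify a class for which the strict inequality is both necessary and sufficient for order $\frac34$.

## 2. Preliminaries

We write $\mathcal B_Z$ and $\mathcal S_Z$ for the closed unit ball and the unit sphere of a Banach space $Z$, and $\sigma_D$ for the support function of a set $D$. The mapping $g:X\to Y$ is continuous. After translations we assume in §§2–3 that
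$$\bar x=0,\qquad g(\bar x)=0\in C.$$
Subregularity of $G$ and of $\overline{CG}$ always refers to the point $(0,0)$. We put
$$A:=Dg(0),\quad K:=T_C(0),\quad\mathcal C:=A^{-1}(K),\quad\Omega:=g^{-1}(C),\quad\delta(x):=\mathrm d(g(x),C).$$
Thus $C\subset K$, $\sigma_C\ge0$, and $\mathcal C$ is the cone of critical directions.

Our standing assumptions are those of [5]. Let $Y=Y_1\oplus Y_2$ be a topological direct sum with projections $\pi_1,\pi_2$. Put $C_i:=\pi_i(C)$, $G_2(x):=\pi_2g(x)-C_2$ and $\Omega_2:=G_2^{-1}(0)$.

**Assumption 1.** *We have $C=C_1+C_2$, and $G_2$ is metrically subregular at $(0,0)$.*

This holds trivially for $Y_1=Y$, $Y_2=\{0\}$.

**Assumption 2.** *For some $\eta>0$ and all $x,x'$ near $0$,*
$$\|g(x)-g(x')-A(x-x')\|\le\eta\max\{\|x\|,\|x'\|\}\|x-x'\|.$$

Hence $g$ is Lipschitz near $0$, and $\|g(x)-Ax\|\le\eta\|x\|^2$ there. The two assumptions provide constants $\kappa_2>0$ and $L_2\ge1$ such that every $x$ near $0$ admits a point $\tilde x$ with
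$$\tilde x\in\Omega_2,\qquad\|\tilde x-x\|\le\kappa_2\delta(x),\qquad\delta(\tilde x)\le L_2\delta(x).\tag{2.1}$$
Since $\Omega$ is closed and contains $0$, every $x$ also admits a point $p$ with
$$p\in\Omega,\qquad\|p-x\|\le2\,\mathrm d(x,\Omega),\qquad\|p\|\le3\|x\|.\tag{2.2}$$

By positive homogeneity, $\overline{CG}$ is subregular of order $\gamma$ if and only if, for some $\kappa$,
$$\mathrm d(u,\mathcal C)\le\kappa\|u\|^{1-\gamma}\mathrm d(Au,K)^\gamma\quad\forall u\in X.\tag{2.3}$$
For a general convex set we use the following first order condition, which involves only $A$ and $C$: for some $\kappa$,
$$\mathrm d(z,\mathcal C)\le\kappa\big(\mathrm d(Az,C)+\|z\|^2\big)^\alpha\quad\text{for all $z$ near }0.\tag{2.4}$$
We say that $C$ *deviates at most quadratically from its tangent cone* if
$$\mathrm d(y,C)=\mathcal O(\|y\|^2)\quad\text{as }y\to0,\ y\in K.\tag{2.5}$$
This is clear if $C$ is a cone or a polyhedron. By the Lyusternik–Graves theorem it also holds for $C^2$-cone reducible sets in the sense of [4].

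**Lemma 2.1.** *Let $\gamma\in(0,1]$ and $\alpha=(1+\gamma)/2$. If $\overline{CG}$ is subregular of order $\gamma$, then (2.4) holds. The converse is true if $\gamma=1$ or if (2.5) holds.*

*Proof.* Put $e:=\mathrm d(Az,C)+\|z\|^2$. Then $\|z\|\le e^{1/2}$ and $\mathrm d(Az,K)\le e$, so (2.3) implies (2.4).

Conversely, assume (2.4). If $\gamma=1$, insert $z=tu$, divide by $t$ and use $t^{-1}\mathrm d(tAu,C)\to\mathrm d(Au,K)$ as $t\downarrow0$.

If (2.5) holds, let $u\in\mathcal B_X$ be such that $s:=\mathrm d(Au,K)$ is positive and small. Choose $y\in K$ with $\|Au-y\|\le2s$. Then
$$\mathrm d(sAu,C)\le2s^2+\mathrm d(sy,C)=\mathcal O(s^2)$$
uniformly in $u$. Now (2.4) with $z=su$ gives $\mathrm d(u,\mathcal C)=\mathcal O(s^{2\alpha-1})=\mathcal O(s^\gamma)$. □

**Proposition 2.2.** *Let Assumption 2 hold. If $G$ is subregular of order $\alpha\in(\frac12,1]$, then (2.4) holds.*

*Proof.* We first estimate the distance from feasible points to $\mathcal C$. Let $p\in\Omega$ be small. Since $\frac12g(p)\in C$,
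$$\delta(p/2)\le\|g(p/2)-\tfrac12g(p)\|\le\eta\|p\|^2.$$
Hence there is $p'\in\Omega$ with $\|p'-p/2\|\le c\|p\|^{2\alpha}$, where $c$ does not depend on $p$. Because $2\alpha>1$, we can fix $\lambda\in(\frac12,1)$ with $2\lambda^{2\alpha}<1$, and $\|p'\|\le\lambda\|p\|$ for all sufficiently small $p$.

Define $p_0:=p$, $p_{j+1}:=p_j'$ and $u_j:=2^jp_j$. Then
$$\|u_{j+1}-u_j\|\le2c\,(2\lambda^{2\alpha})^j\|p\|^{2\alpha}.$$
So $(u_j)$ converges to some $u$ with $\|u-p\|\le c'\|p\|^{2\alpha}$, where $c'$ does not depend on $p$. Moreover,
$$\mathrm d(Au_j,K)=2^j\mathrm d(Ap_j,K)\le2^j\eta\|p_j\|^2=2^{-j}\eta\|u_j\|^2\to0.$$
Thus $u\in\mathcal C$ and $\mathrm d(p,\mathcal C)\le c'\|p\|^{2\alpha}$.

For arbitrary small $z$, choose $p$ according to (2.2). We obtain
$$\mathrm d(z,\mathcal C)\le2\kappa\,\delta(z)^\alpha+c'(3\|z\|)^{2\alpha}.$$
Since $\delta(z)\le\mathrm d(Az,C)+\eta\|z\|^2$, this proves (2.4). □

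## 3. Second order conditions for Hölder metric subregularity

### 3.1. A general distance estimate

The proof of the next proposition is an iteration of Lyusternik–Graves type. As in [5, Prop. 3.1], it alternates between restoring the constraint $G_2$ and reducing the residual. Here the ratio of step length to residual may be unbounded and is controlled by a weight $\mu$. Put
$$\theta:=\big(8L_2\max\{1,\|\pi_1\|\}\big)^{-1}.$$

**Proposition 3.1.** *Let Assumptions 1 and 2 hold. Let $\mu:(0,\infty)^2\to[1,\infty)$ be nonincreasing in its second argument, with*
$$\lim_{t\downarrow0}\ \sup_{r>0}\ t\mu(t,r)=0.\tag{3.1}$$
*Suppose that there are no sequences $x_k\to0$ in $X\setminus\Omega$ and $(y_k^*)\subset\mathcal S_{Y^*}$ such that, with $t_k:=\|x_k\|$, $\delta_k:=\delta(x_k)$ and $\mu_k:=\mu(t_k,\delta_k)$,*
$$\begin{gathered}\langle y_k^*,g(x_k)\rangle-\sigma_C(y_k^*)\ge\theta\delta_k,\qquad\|y_k^*|_{Y_1}\|\ge\theta,\\ \mu_k\delta_k=o(t_k),\qquad\mu_k\|A^*y_k^*\|\to0.\end{gathered}\tag{3.2}$$
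*Then there is $\kappa>0$ such that, for all $x\ne0$ near $0$,*
$$\mathrm d(x,\Omega)\le\kappa\int_0^{\delta(x)}\bar\mu(\|x\|,r)\,dr,\qquad\text{where }\ \bar\mu(t,r):=\sup_{t/2\le t'\le2t}\mu(t',r).\tag{3.3}$$

*Proof.* For $z\notin\Omega$ write $\ell(z):=\delta(z)\mu(\|z\|,\delta(z))$.

*Step 1.* We claim that there is $N\in\mathbb N$ such that every $z\in\Omega_2\setminus\Omega$ with $N\ell(z)\le\|z\|\le1/N$ satisfies
$$\mathrm d\big(g(z),\,C+N\ell(z)A\mathcal B_X\big)\le\frac{\delta(z)}{8L_2}.$$
Otherwise, for every $k$ some point $x_k$ violates this statement with $N=k$. Then $x_k\to0$ and $\mu_k\delta_k\le t_k/k$. The separation theorem gives $y_k^*\in\mathcal S_{Y^*}$ with
$$\langle y_k^*,g(x_k)\rangle-\sigma_C(y_k^*)-k\mu_k\delta_k\|A^*y_k^*\|>\frac{\delta_k}{8L_2}.$$
As $\langle y_k^*,g(x_k)\rangle-\sigma_C(y_k^*)\le\delta_k$, we get $\mu_k\|A^*y_k^*\|\le1/k$.

For every $y\in C$ we have $\pi_1y+\pi_2g(x_k)\in C_1+C_2=C$. Therefore
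$$\frac{\delta_k}{8L_2}<\langle y_k^*,\pi_1(g(x_k)-y)\rangle\le\|y_k^*|_{Y_1}\|\,\|\pi_1\|\,\|g(x_k)-y\|.$$
Taking the infimum over $y$ yields $\|y_k^*|_{Y_1}\|\ge\theta$. Thus (3.2) holds, contrary to the hypothesis.

*Step 2.* Put $c:=N+\kappa_2$. We show that every sufficiently small $z\in\Omega_2\setminus\Omega$ admits a point $z'$ with
$$z'\in\Omega_2,\qquad\delta(z')\le\tfrac12\delta(z),\qquad\|z'-z\|\le c\,\ell(z).\tag{3.4}$$
If $\|z\|<N\ell(z)$, take $z'=0$. Otherwise Step 1 gives $v$ with
$$\|v\|\le N\ell(z)\le\|z\|,\qquad\mathrm d(g(z)+Av,C)\le\frac{\delta(z)}{4L_2}.$$
By Assumption 2 and (3.1), for small $z$,
$$\|g(z+v)-g(z)-Av\|\le2\eta N\|z\|\,\mu(\|z\|,\delta(z))\,\delta(z)\le\frac{\delta(z)}{4L_2}.$$
Hence $\delta(z+v)\le\delta(z)/(2L_2)$. Applying (2.1) to $z+v$ gives $z'$.

*Step 3.* Let $x\notin\Omega$ be small and put $t:=\|x\|$. Let $I$ be the integral in (3.3). It is finite by (3.1), and $I\ge\delta(x)$. Put $b:=(\kappa_2+2cL_2)I$. If $b>t/2$, then $\mathrm d(x,\Omega)\le t<2b$.

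Suppose that $b\le t/2$. Start with $z_0:=\tilde x$ from (2.1), and put $z_{j+1}:=z_j'$ as long as $z_j\notin\Omega$. Assume that $z_0,\dots,z_j$ lie within distance $t/2$ of $x$, as $z_0$ does, and that $z_j\notin\Omega$. Since $\bar\mu(t,\cdot)$ is nonincreasing,
$$\ell(z_i)\le2\int_{\delta(z_i)/2}^{\delta(z_i)}\bar\mu(t,r)\,dr,\qquad i\le j.$$
By (3.4), these intervals do not overlap and lie in $[0,L_2\delta(x)]$. Consequently
$$\|z_0-x\|+\sum_{i\le j}\|z_{i+1}-z_i\|\le\kappa_2\delta(x)+2c\int_0^{L_2\delta(x)}\bar\mu(t,r)\,dr\le b.$$
So $z_{j+1}$ also lies within distance $t/2$ of $x$. By induction, the iteration either stops in $\Omega$ or produces a Cauchy sequence with $\delta(z_j)\to0$. In both cases $\mathrm d(x,\Omega)\le b$. □

### 3.2. Second order approximations with larger corrections

In [5, Def. 3.2], a parabola may be corrected by $Av$ with $\|v\|=\mathcal O(t^2)$. For order $\alpha$ we allow $\|v\|=\mathcal O(t^{2\alpha})$.

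**Definition 3.2.** *Let $\alpha\in(\frac12,1]$. A multifunction $\mathcal A:\mathcal C\cap\mathcal S_X\rightrightarrows Y$ is an* inner second order approximation mapping with exponent $\alpha$ *if, for some $\xi\ge0$,*
$$\mathrm d\big(tAu+\tfrac{t^2}2w,\ C+\xi t^{2\alpha}A\mathcal B_X\big)=o(t^2)\quad\text{as }t\downarrow0,$$
*uniformly in $u\in\mathcal C\cap\mathcal S_X$ and $w\in\mathcal A(u)$.*

Exponent 1 gives the notion of [5], and such a mapping also has every exponent in $(\frac12,1)$. If $C$ is a cone, one may take $\mathcal A\equiv\{0\}$.

**Lemma 3.3.** *Let $\mathcal A$ and $\xi$ be as in Definition 3.2. Then, uniformly in $u\in\mathcal C\cap\mathcal S_X$ and $y^*\in\mathcal S_{Y^*}$,*
$$t\langle y^*,Au\rangle+\tfrac{t^2}2\sigma_{\mathcal A(u)}(y^*)\le\sigma_C(y^*)+\xi t^{2\alpha}\|A^*y^*\|+o(t^2).\tag{3.5}$$
*In particular, $\sigma_{\mathcal A(u)}(y^*)\le0$ whenever $\sigma_C(y^*)=0$ and $A^*y^*=0$.*

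*Proof.* Apply the inequality $\langle y^*,y\rangle\le\sigma_D(y^*)+\mathrm d(y,D)$ to the point and the set in Definition 3.2, and take the supremum over $w$. For the last assertion, divide by $t^2$ and let $t\downarrow0$. □

### 3.3. "No gap" conditions for orders above one half

**Assumption 3.** *There is a mapping $q$ on $\mathcal C\cap\mathcal S_X$ such that, uniformly in $u\in\mathcal C\cap\mathcal S_X$,*
$$g(tu)=tAu+\tfrac{t^2}2q(u)+o(t^2)\quad\text{as }t\downarrow0.$$

Assumption 2 gives $\|q(u)\|\le2\eta$. For a $C^2$ mapping, Assumptions 2 and 3 hold with $q(u)=D^2g(0)(u,u)$.

We call a sequence $(y_k^*)\subset\mathcal S_{Y^*}$ *singular* if $\sigma_C(y_k^*)\to0$ and $\|A^*y_k^*\|\to0$. The second order inequality of [5] requires that every singular sequence satisfy
$$\limsup_{k\to\infty}\Big\{\sup_{u\in\mathcal C\cap\mathcal S_X}\tfrac12\big(\langle y_k^*,q(u)\rangle-\sigma_{\mathcal A(u)}(y_k^*)\big)+\rho\|y_k^*|_{Y_1}\|\Big\}\le0.\tag{3.6}$$
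We call it *strict* if $\rho>0$.

**Theorem 3.4.** *Let Assumptions 1–3 hold and let $\alpha\in(\frac12,1]$.*

1. *Suppose that (2.4) holds, as it does if $\overline{CG}$ is subregular of order $2\alpha-1$. Suppose further that there are $\rho>0$ and an inner second order approximation mapping $\mathcal A$ with exponent $\alpha$ such that all singular sequences satisfy (3.6). Then $G$ is subregular of order $\alpha$. More precisely, there is $\kappa>0$ such that*
$$\mathrm d(x,\Omega)\le\kappa\,\frac{\delta(x)}{(\delta(x)+\|x\|^2)^{1-\alpha}}\quad\text{for all $x\ne0$ near }0.\tag{3.7}$$

2. *Conversely, let $G$ be subregular of order $\alpha$. Then (2.4) holds. If in addition*
$$\mathrm d(tAu,C)=\mathcal O(t^2)\quad\text{as $t\downarrow0$, uniformly in }u\in\mathcal C\cap\mathcal S_X,\tag{3.8}$$
*then there is a bounded inner second order approximation mapping with exponent $\alpha$ and nonempty values for which all singular sequences satisfy (3.6) with $\rho=0$.*

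*Proof.* 1. We apply Proposition 3.1 with
$$\mu(t,r):=1+(r+t^2)^{\alpha-1}.$$
Condition (3.1) holds because $t\mu(t,r)\le t+t^{2\alpha-1}$.

Suppose that sequences as in (3.2) exist. Then $0\le\sigma_C(y_k^*)\le\|g(x_k)\|\to0$ and $\|A^*y_k^*\|\to0$, so $(y_k^*)$ is singular. Put $e_k:=\delta_k+t_k^2$. Since $e_k^\alpha\le\mu_ke_k$, relations (3.1) and (3.2) give
$$e_k^\alpha=o(t_k),\qquad e_k^\alpha\|A^*y_k^*\|=o(e_k).\tag{3.9}$$

We have $\mathrm d(Ax_k,C)\le\delta_k+\eta t_k^2$. By (2.4) there are $x_k'\in\mathcal C$ with $\|x_k'-x_k\|=\mathcal O(e_k^\alpha)=o(t_k)$. For large $k$ we can therefore write $x_k'=s_ku_k$, where $u_k\in\mathcal C\cap\mathcal S_X$ and $s_k/t_k\to1$. Assumption 2 and (3.9) yield
$$\langle y_k^*,g(x_k)-g(x_k')\rangle\le\|A^*y_k^*\|\,\|x_k-x_k'\|+o(t_k^2)=o(e_k).$$
On the other hand, Assumption 3 and (3.5) give
$$\begin{aligned}\langle y_k^*,g(x_k')\rangle-\sigma_C(y_k^*)&\le\tfrac{s_k^2}2\big(\langle y_k^*,q(u_k)\rangle-\sigma_{\mathcal A(u_k)}(y_k^*)\big)+\xi s_k^{2\alpha}\|A^*y_k^*\|+o(s_k^2)\\&\le-\rho\theta t_k^2+o(e_k).\end{aligned}$$
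The second inequality uses (3.6), $\|y_k^*|_{Y_1}\|\ge\theta$, $s_k^{2\alpha}=\mathcal O(e_k^\alpha)$ and (3.9). Adding the two estimates and using (3.2), we obtain
$$\theta\delta_k+\rho\theta t_k^2\le o(\delta_k+t_k^2),$$
which is impossible.

Thus (3.3) holds. For $r+t^2\le1$ we have $\bar\mu(t,r)\le3(r+t^2)^{\alpha-1}$. Moreover,
$$\int_0^\delta(r+t^2)^{\alpha-1}dr=\frac{(\delta+t^2)^\alpha-t^{2\alpha}}\alpha\le\frac{\delta\,(\delta+t^2)^{\alpha-1}}\alpha.$$
This proves (3.7), whose right-hand side is at most $\kappa\delta(x)^\alpha$.

2. Condition (2.4) follows from Proposition 2.2. Under (3.8) we have $\delta(tu)=\mathcal O(t^2)$ uniformly in $u\in\mathcal C\cap\mathcal S_X$. Hence there is $\xi$ such that, for small $t$ and all these $u$, some $p\in\Omega$ satisfies $\|p-tu\|\le\xi t^{2\alpha}$. By Assumptions 2 and 3,
$$tAu+\tfrac{t^2}2q(u)=g(p)+A(tu-p)+\mathcal O(t^{1+2\alpha})+o(t^2)$$
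uniformly in $u$. Since $1+2\alpha>2$, the bounded mapping $\mathcal A(u):=\{q(u)\}$ satisfies Definition 3.2. For this mapping (3.6) holds with $\rho=0$. □

By Lemma 2.1, the case $\alpha=1$ contains [5, Thm. 3.4]. Even in this case, part 1 does not need the boundedness condition imposed there on $\mathcal A$, and part 2 needs no reflexivity or closed range assumption. As in [5], the theorem leaves the borderline case $\rho=0$ undecided in general.

**Corollary 3.5.** *Let Assumptions 1–3 hold. Suppose that all singular sequences satisfy (3.6) for some $\rho>0$ and some inner second order approximation mapping with exponent 1.*

1. *If (2.5) holds and $\gamma\in(0,1]$, then $G$ is subregular of order $(1+\gamma)/2$ if and only if $\overline{CG}$ is subregular of order $\gamma$.*
2. *If $X$ and $Y$ are finite dimensional and $K$ is semialgebraic, then $G$ is subregular of some order greater than $\frac12$.*

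*Proof.* The first assertion combines Theorem 3.4 and Lemma 2.1. For the second we may use Euclidean norms. The continuous semialgebraic functions $\mathrm d(\cdot,\mathcal C)$ and $\mathrm d(A\,\cdot,K)$ have the same zeros on the compact set $\mathcal B_X$. By the Łojasiewicz inequality [3, Cor. 2.6.7], $\overline{CG}$ is subregular of some order $\gamma>0$, and Theorem 3.4 applies. □

The "only if" in the first assertion does not use (3.6). So, under (2.5), a system satisfying the strict inequality attains every order above $\frac12$ that any system satisfying Assumption 2 with the same $A$ and $C$ can have.

### 3.4. The error bound function of a conic system

In this subsection $C=K$ is a cone. For a fixed small $R>0$, the optimal error bound function of $G$ is
$$\Phi(\varepsilon):=\sup\{\mathrm d(x,\Omega)\mid\|x\|\le R,\ \delta(x)\le\varepsilon\}.$$
We compare it with the distance needed to halve the residual of the linearized system. Put $\mathcal C_s:=\{u\mid\mathrm d(Au,K)\le s\}$ and
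$$\psi(s):=\sup_{u\in\mathcal C_s\cap\mathcal B_X}\mathrm d(u,\mathcal C_{s/2}),\qquad\Psi(\varepsilon):=\sup_{0<s\le\sqrt\varepsilon}s\,\psi(s).$$
We need only the following property, which holds by compactness if $\dim X<\infty$:
$$(u_k)\subset\mathcal B_X,\quad\mathrm d(Au_k,K)\to0\quad\Longrightarrow\quad\mathrm d(u_k,\mathcal C)\to0.\tag{3.10}$$

**Theorem 3.6.** *Let $C$ be a cone, and let Assumptions 1–3 and (3.10) hold. Suppose that all singular sequences satisfy (3.6) with $\mathcal A\equiv\{0\}$ and some $\rho>0$. Then, for sufficiently small $R$, there are $c_1,c_2>0$ such that*
$$c_1\Psi(\varepsilon)\le\Phi(\varepsilon)\le c_2\Psi(\varepsilon)\quad\text{for all small }\varepsilon>0.$$
*In particular, $\Phi(\varepsilon)=o(\sqrt\varepsilon)$.*

*Proof.* For the lower bound, put $\beta:=\min\{\frac12,\frac1{18\eta}\}$. Let $s$ be small, $u\in\mathcal C_s\cap\mathcal B_X$ and $t:=\beta s$. Then $\delta(tu)\le ts+\eta t^2\le s^2$. The point $p$ that (2.2) assigns to $tu$ satisfies
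$$\|p-tu\|\le2\Phi(s^2),\qquad\mathrm d(Ap/t,K)\le9\eta t\le s/2.$$
Hence $\beta s\psi(s)\le2\Phi(s^2)$. Since $\Phi$ is nondecreasing, the lower bound follows.

For the upper bound we record three properties of $\psi$. First, (3.10) gives $\psi(s)\to0$ as $s\downarrow0$, so $\Psi(\varepsilon)=o(\sqrt\varepsilon)$. Second, by homogeneity,
$$\chi(s):=\psi(s)/s=\sup\{\mathrm d(v,\mathcal C_{1/2})\mid v\in\mathcal C_1,\ \|v\|\le1/s\},$$
so $\chi$ is nonincreasing. Third, radial retraction onto $\mathcal B_X$ maps $\mathcal C_{s/2}$ into itself, which gives
$$\mathrm d(u,\mathcal C_{s/2}\cap\mathcal B_X)\le2\psi(s)\quad\forall u\in\mathcal C_s\cap\mathcal B_X.\tag{3.11}$$

Put $a:=\frac\theta2\min\{1,\frac\rho2\}$. Choose $n\in\mathbb N$ such that $c:=2^{-n}$ satisfies $c(1+\eta)\le a$. We apply Proposition 3.1 with
$$\mu(t,r):=1+\chi\big(c(t+r/t)\big).$$
Condition (3.1) holds because $t\mu(t,r)\le t+\psi(ct)/c$.

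Suppose that sequences as in (3.2) exist. Since $\sigma_C(y_k^*)$ is finite, it is zero, and $(y_k^*)$ is singular. Put $u_k:=x_k/t_k$ and $\tau_k:=t_k+\delta_k/t_k$. Then $\tau_k\to0$ and $u_k\in\mathcal C_{(1+\eta)\tau_k}$. By (3.10) there are $u_k'\in\mathcal C\cap\mathcal S_X$ with $\|u_k'-u_k\|\to0$. Assumptions 2 and 3 give
$$g(x_k)=t_kAu_k+\tfrac{t_k^2}2q(u_k')+o(t_k^2).$$
Together with (3.2) and (3.6), this yields for large $k$
$$\langle y_k^*,Au_k\rangle\ge\theta\delta_k/t_k+\tfrac12\rho\theta t_k\ge2a\tau_k.$$
Every $u\in\mathcal C_{a\tau_k}$ satisfies $\langle y_k^*,Au\rangle\le a\tau_k$. Applying (3.11) $n$ times, we also have
$$\mathrm d(u_k,\mathcal C_{a\tau_k})\le2\sum_{j=0}^{n-1}\psi\big(2^{-j}(1+\eta)\tau_k\big)\le4(1+\eta)\tau_k\,\chi(c\tau_k).$$
It follows that $a\le4(1+\eta)\mu_k\|A^*y_k^*\|$, which contradicts (3.2). Thus (3.3) holds.

Distinguishing the cases $s\le\sqrt\delta$ and $s\ge\sqrt\delta$, we see that
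$$\chi(s)\le\Psi(\delta)(s^{-2}+\delta^{-1})\quad\forall s,\delta>0.$$
Further, $\bar\mu(t,r)\le1+\chi(\frac c2(t+r/t))$ and $\int_0^\infty(t+r/t)^{-2}dr=1$. So (3.3) gives, for small $x\notin\Omega$,
$$\mathrm d(x,\Omega)\le\kappa\big(\delta(x)+(1+4c^{-2})\Psi(\delta(x))\big).\tag{3.12}$$

If $\mathcal C\ne X$, some $v$ satisfies $\mathrm d(Av,K)=1$. Then $\chi(s)\ge1/(2\|A\|)$ for small $s$, so $\varepsilon\le2\|A\|\Psi(\varepsilon)$ for small $\varepsilon$. The upper bound now follows from (3.12).

If $\mathcal C=X$, then $\Psi=0$ and $K+AX=K$. Assumption 2 and (2.2) give $\delta(x)\le6\eta\|x\|\,\mathrm d(x,\Omega)$. By (3.12), all small $x$ are then feasible, and $\Phi=0$. □

*Example 3.7.* Let $C=\operatorname{cl}\{y\in\mathbb R^3\mid y_2>0,\ y_3\ge y_2e^{y_1/y_2}\}$ be the exponential cone, and let $g(x)=(x_1,x_2,x_1^2)$ on $\mathbb R^2$. Then $\mathcal C=\mathbb R_-\times\{0\}$. For $u=(-1,s)$ with $s>0$ we have $\mathrm d(u,\mathcal C)=s$ and $\mathrm d(Au,C)\le se^{-1/s}$. So $\overline{CG}$ has no positive order (cf. [13]).

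All singular sequences converge to $(0,0,-1)$, and $q(-1,0)=(0,0,2)$. Theorem 3.6 therefore applies with $Y_1=Y$ and gives $\Phi(\varepsilon)=o(\sqrt\varepsilon)$. By Proposition 2.2 and Lemma 2.1, $G$ has no order greater than $\frac12$.

## 4. Application to constraint systems given by matrix inequalities

Let $\mathbb S^m$ be the space of symmetric $m\times m$ matrices with the trace inner product, and let $C=\mathbb S^m_+$. We consider
$$g(x)\succeq0,\tag{4.1}$$
where $g:\mathbb R^n\to\mathbb S^m$ is $C^2$ near a solution $\bar x$, and $g(\bar x)$ has a kernel of dimension $l\ge1$. Let the columns of $E$ be an orthonormal basis of this kernel. With $A=Dg(\bar x)$ and $\dagger$ denoting the pseudoinverse, put
$$Hu:=E^T(Au)E,\qquad Q(u):=E^T\big(D^2g(\bar x)(u,u)-2(Au)\,g(\bar x)^\dagger(Au)\big)E.$$
The critical directions and the abnormal multipliers are
$$\mathcal C=\{u\mid Hu\succeq0\},\qquad\Lambda:=\{W\in\mathbb S^l_+\mid H^*W=0\}.$$

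We recall the *singularity degree* $\nu$ of the subspace $L:=H\mathbb R^n$. Starting from $\mathcal F_0=\mathbb S^l_+$, a facial reduction step replaces $\mathcal F_j$ by $\mathcal F_{j+1}=\mathcal F_j\cap W_j^\perp$, where $W_j\in L^\perp$ is nonnegative on $\mathcal F_j$. If $L\cap\mathbb S^l_+\ne\{0\}$, then $\nu$ is the least number of steps after which $L$ meets the relative interior of the current face. Otherwise $\nu:=0$. In both cases $\nu\le l-1$.

By Sturm's theorem [16], on each bounded subset of $L$ there is a constant $\kappa$ with
$$\mathrm d(Z,L\cap\mathbb S^l_+)\le\kappa\,\mathrm d(Z,\mathbb S^l_+)^{2^{-\nu}}.$$
Hence $u\mapsto Hu-\mathbb S^l_+$ is subregular of order $2^{-\nu}$ at $(0,0)$.

**Theorem 4.1.** *For the system (4.1), the following statements hold at $(\bar x,0)$.*

1. *(Sufficient condition) Suppose that*
$$\langle W,Q(u)\rangle>0\quad\forall u\in\mathcal C\setminus\{0\},\ \forall W\in\Lambda\setminus\{0\}.\tag{4.2}$$
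*Then, for $\gamma\in(0,1]$, $G$ is subregular of order $(1+\gamma)/2$ if and only if $u\mapsto Hu-\mathbb S^l_+$ is subregular of order $\gamma$ at $(0,0)$. In particular, $G$ is subregular of order $\frac12+2^{-\nu-1}$.*

2. *(Necessary condition) If $G$ is subregular of some order greater than $\frac12$, then $\langle W,Q(u)\rangle\ge0$ for all $u\in\mathcal C$ and $W\in\Lambda$.*

3. *(Necessity of strictness) If $G$ is subregular of order $\frac34$, then $\langle W,Q(u)\rangle>0$ for every $(u,W)\in\mathcal C\times\Lambda$ for which some $v\in\mathbb R^n$ satisfies*
$$Hv\in T_{\mathbb S^l_+}(Hu)\quad\text{and}\quad W(Hv)\ne0,\tag{4.3}$$
*where $W(Hv)$ is the matrix product.*

*Proof.* We may take $\bar x=0$. Let the columns of $F$ be an orthonormal basis of the range of $g(0)$, and form the Schur complement
$$h(x):=E^Tg(x)E-E^Tg(x)F\,\big(F^Tg(x)F\big)^{-1}F^Tg(x)E.$$
The second term is absent if $g(0)=0$. Near $0$, the matrix $F^Tg(x)F$ is positive definite, and $g(x)$ is congruent to $\operatorname{diag}(F^Tg(x)F,h(x))$ by an invertible matrix depending continuously on $x$. So $\mathrm d(g(x),\mathbb S^m_+)$ and $\mathrm d(h(x),\mathbb S^l_+)$ are bounded by constant multiples of each other.

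We may therefore work with the conic system $h(x)\in\mathbb S^l_+$. Here $h$ is $C^2$ near $0$, with $h(0)=0$, $Dh(0)=H$ and $D^2h(0)(u,u)=Q(u)$. Assumptions 1–3 hold with $Y_1=\mathbb S^l$, and so do (2.5) and (3.8).

1\. Every cluster point of a singular sequence has the form $-W$ with $W\in\Lambda$ and $\|W\|=1$. By compactness, (4.2) implies (3.6) with $\mathcal A\equiv\{0\}$ and some $\rho>0$. Corollary 3.5 and Sturm's theorem give the assertion.

2\. By the proof of Theorem 3.4(2), $u\mapsto\{Q(u)\}$ is an inner second order approximation mapping with some exponent $\alpha>\frac12$. Apply the last assertion of Lemma 3.3 with $y^*=-W/\|W\|$ for $W\in\Lambda\setminus\{0\}$.

3\. Let $u,W,v$ satisfy (4.3). By part 2, we only have to exclude $\langle W,Q(u)\rangle=0$, so assume this equality.

The first relation in (4.3) means that $Hv$ is positive semidefinite on the kernel of $Hu$. Taking a Schur complement, we find $M>0$ with
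$$\mathrm d(Hu+sHv,\mathbb S^l_+)\le Ms^2\quad\text{for small }s>0.$$
The dual cone of $\mathbb S^l_++L$ is $\Lambda$, so part 2 gives $Q(u)\in\operatorname{cl}(\mathbb S^l_++L)$. Fix $\varepsilon>0$ and choose $w$ with $\mathrm d(Q(u)+Hw,\mathbb S^l_+)\le\varepsilon^2$. For
$$x_t:=tu+\varepsilon t^{3/2}v+\tfrac{t^2}2w$$
we have
$$h(x_t)=t\big(Hu+\varepsilon\sqrt t\,Hv\big)+\tfrac{t^2}2\big(Q(u)+Hw\big)+o(t^2).$$
Hence $\mathrm d(h(x_t),\mathbb S^l_+)\le(M+1)\varepsilon^2t^2$ for small $t$. Subregularity of order $\frac34$ gives feasible points $p_t$ with
$$\|p_t-x_t\|\le c\,\varepsilon^{3/2}t^{3/2},$$
where $c$ does not depend on $\varepsilon$.

The matrices $Z_t:=h(p_t)=Hp_t+\frac{t^2}2Q(u)+o(t^2)$ are positive semidefinite. They satisfy $\|Z_t\|=\mathcal O(t)$ and $\langle W,Z_t\rangle=o(t^2)$. Writing $WZ_t=W^{1/2}(W^{1/2}Z_t^{1/2})Z_t^{1/2}$, we obtain
$$\|WZ_t\|^2\le\|W\|\,\|Z_t\|\,\langle W,Z_t\rangle=o(t^3).$$
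The matrices $W$ and $Hu$ are positive semidefinite and orthogonal, so $W(Hu)=0$. Consequently
$$WZ_t=\varepsilon t^{3/2}W(Hv)+W\big(H(p_t-x_t)\big)+\mathcal O(t^2).$$
Dividing by $\varepsilon t^{3/2}$ and letting $t\downarrow0$ gives $\|W(Hv)\|\le c\|W\|\|H\|\sqrt\varepsilon$. Since $\varepsilon>0$ was arbitrary, this contradicts (4.3). □

*Remark 4.2.* Suppose that $\nu\le1$ and that (4.3) is solvable for all nonzero $u\in\mathcal C$ and $W\in\Lambda$. Then no borderline case remains: $G$ is subregular of order $\frac34$ if and only if (4.2) holds.

*Example 4.3.* Let $f:\mathbb R^2\to\mathbb R$ be $C^2$ with $f(0)=0$ and $\nabla f(0)=0$. Consider
$$\begin{pmatrix}x_1&x_2\\x_2&f(x)\end{pmatrix}\succeq0$$
at $\bar x=0$. Here $\mathcal C=\mathbb R_+(1,0)$, $\Lambda=\mathbb R_+\operatorname{diag}(0,1)$ and $\nu=1$. The vector $v=(0,1)$ solves (4.3) for all nonzero $u\in\mathcal C$ and $W\in\Lambda$.

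Thus the system is subregular of order $\frac34$ if and only if $\partial^2f(0)/\partial x_1^2>0$. If this derivative is negative, it has no order greater than $\frac12$.

The next example adapts a construction of Sturm [16]. It shows that the order $\frac12+2^{-\nu-1}$ is sharp for every $\nu\ge1$.

*Example 4.4.* Let $N\ge1$, $x=(x_0,\dots,x_N)$ and $\bar x=0$. Define $g(x)\in\mathbb S^{N+1}$, with indices $0,\dots,N$, by
$$g_{00}=x_0,\qquad g_{0i}=g_{i0}=x_i\ \ (1\le i\le N),\qquad g_{ii}=x_{i+1}\ \ (1\le i<N),\qquad g_{NN}=x_0^2,$$
all other entries being zero.

If $Hu\succeq0$, then $(Hu)_{NN}=0$ forces $u_N=0$, then $u_{N-1}=0$, and so on down to $u_1=0$. Hence $\mathcal C=\mathbb R_+(1,0,\dots,0)$. A matrix $W\in\Lambda$ has $W_{00}=0$, hence $W_{0i}=0$ for all $i$, and then $W_{ii}=0$ for $1\le i<N$. So only $W_{NN}$ can be nonzero. We get $\langle W,Q(u)\rangle=2W_{NN}u_0^2$, and (4.2) holds.

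For small $s>0$, let $u_0=N$ and $u_i=s^{2^{i-1}}$ for $1\le i\le N$. Adding $s^{2^N}$ to the last diagonal entry of $Hu$ gives a positive semidefinite matrix, because the Schur complement of its lower diagonal block is $N-N=0$. Thus
$$\mathrm d(Hu,\mathbb S^{N+1}_+)\le s^{2^N},\qquad\mathrm d(u,\mathcal C)\ge s.$$
By (2.3), the linearization has no order greater than $2^{-N}$. Since $\nu\le N$, Sturm's theorem shows that $\nu=N$ and that the best order of the linearization is $2^{-N}$. By Theorem 4.1, the best order of the nonlinear system is $\frac12+2^{-N-1}$. The case $N=1$ is (1.3).
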